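\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\myparagraph}[1]{\vspace{4pt}\noindent{\bf #1~~}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Raise}{\mbox{\tt Raise}}
\newcommand{\Search}{\mbox{\tt Search}}
\newcommand{\true}{\mbox{\tt true}}
\newcommand{\false}{\mbox{\tt false}}
\newcommand{\val}{\mathit{value}}

\begin{document}

\title{\Large\bf Minimizing a sum of submodular functions:\\ a short proof by bit scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov bounded the time needed to minimize a sum of submodular terms by an expression
to which each term contributes separately, with smaller contributions from cardinality-dependent terms.
We give a short proof of this bound, for all types of terms that it covers.

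The algorithm rounds every term downwards, so that twice the solution of one scaling phase is
feasible for the next. Within a phase it repeats a depth-first search that keeps one growing tight
set per term. No auxiliary graph, shortest paths, capacity thresholds or repair of the flow between
phases are needed.
\end{abstract}

\section{Introduction}
Let $V$ be a set of $n$ nodes and $\calQ$ a family of subsets of $V$. We want to minimize
\begin{equation}
f(S)=\sum_{Q\in\calQ} f_Q(S\cap Q),\qquad S\subseteq V,
\label{eq:f}
\end{equation}
where each term $f_Q:2^Q\to\mathbb Z$ is submodular and bounded in absolute value by $U\ge 2$.
Our subject is the main result of Kolmogorov~\cite{K}.

\begin{theorem}\label{th:main}
A minimizer of $f$ can be found in time $O((n+\sum_Q\alpha_Q)(n+\sum_Q\beta_Q)\log U)$,
where the pair $(\alpha_Q,\beta_Q)$ equals
\begin{itemize}
\item[(a)] $(1,1)$ for a term with $|Q|=2$;
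\item[(b)] $(|Q|,|Q|)$ for a term $f_Q(S)=g(|S|)$;
\item[(c)] $(|Q|^2,|Q|)$ for a term $f_Q(S)=g(|S\cap Q'|,|S\cap Q''|)$ with disjoint $Q',Q''\subseteq Q$;
\item[(d)] $(|Q|^2,\,|Q|^2+|Q|\,h_Q)$ for an arbitrary term.
\end{itemize}
\end{theorem}

The model is that of~\cite{K}. Arithmetic operations and evaluations of $g$ take constant time, and
$h_Q$ is the cost of the exchange capacity oracle for the scaled term. As in \cite[section~6]{K}, this
oracle can also report, at the same cost, the smallest minimizer of the residual function among the
sets containing a given node. Apart from the oracles, we use $O(n+\sum_Q|Q|)$ memory.

\myparagraph{Outline of the proof}
The proof in~\cite{K} has four technical parts, given there in Appendices A--D. We replace them as follows.
\begin{itemize}
\item An induction shows there that flow can be sent along a path without shortcuts.
In our search, the tight set that justifies an exchange is still untouched when the exchange is made.
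One intersection of two tight sets then proves correctness.
\item Flows are kept there in base polyhedra, so they must be adjusted when the scale changes, and the
adjustment must be accounted for. We impose only inequalities, and simply double the flow.
\item Terms of type (b) are handled there by a capacity threshold of $3\Delta/2$, whose correctness takes
a long case analysis. We round the slopes of $g$ instead. This preserves concavity, so these terms
need no correctness proof of their own.
\item The linear-time search for types (b) and (c) uses supernodes, recursive scanning procedures and four
classes of arcs. We use one formula for the smallest tight set, and two pointers.
\end{itemize}
Beyond elementary facts on submodularity, the only result that we import is the matrix searching
algorithm of Aggarwal et al.~\cite{SMAWK}. It is needed for type (c) only, and is used for the same purpose
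in~\cite{K}. That paper also reduces~\eqref{eq:f} to a submodular flow problem. This is a separate result,
which plays no role here.

\myparagraph{Related work}
We know of no proof of Theorem~\ref{th:main} other than that of~\cite{K}, but our ingredients have a long history.
The dual problem below comes from the min-max theorem of Edmonds~\cite{Edmonds70}; a linear program of
this kind for sums was studied by Cooper~\cite{Cooper}. Augmenting by a sequence of exchanges goes back to
matroid partition~\cite{Edmonds65} and its polymatroid extensions~\cite{Fujishige78,LM}, and carrying out
such exchanges one by one in a suitable order is a standard device. Our recursion is modelled on the textbook
depth-first algorithm for bipartite matching. Push-relabel methods~\cite{FZ,FM} are another way to avoid
simultaneous exchanges. Doubling the solution of a rounded problem is the scaling scheme of Gabow~\cite{Gabow}.
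The rounding of general terms is due to Iwata~\cite{Iwata}, and we only shift it by a modular function.
Applying it term by term, and representing cardinality-dependent terms by sorted lists and a Monge matrix,
are ideas that we take from~\cite{K}.

Later algorithms for~\eqref{eq:f} have bounds of a different form, which are better in many regimes.
Fix et al.~\cite{Fix} use shortest augmenting paths, Ene et al.~\cite{ENV} analyze continuous methods, and
Axiotis et al.~\cite{Axiotis} solve a sequence of maximum flow problems. If all terms have type (b), one maximum flow
computation in a graph with $O(\sum_Q|Q|^2)$ arcs suffices; see Veldt et al.~\cite{VBK}, who also compare
these running times.

\section{Problem formulation}
We may assume that $f_Q(\varnothing)=0$, since subtracting a constant at most doubles $U$.
We also discard irrelevant nodes from terms of type (c), so that $Q=Q'\cup Q''$, and drop terms with $Q=\varnothing$.
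Several terms may share the same set $Q$. A term of type (a) will be treated as one of type (c) with $|Q'|=|Q''|=1$,
which changes $\alpha_Q$ and $\beta_Q$ by constant factors. Unary terms, which are listed separately in~\cite{K},
have type (b); one such term per node adds $n$ to each of the two sums.
We write $z(S)=\sum_{i\in S}z_i$, and $e_i$ for the $i$-th unit vector.

\myparagraph{Tight sets}
For a submodular function $F:2^Q\to\mathbb Z$ with $F(\varnothing)=0$ let
\[
P(F)=\{z\in\mathbb Z^Q \mid z(S)\le F(S)\quad\forall S\subseteq Q\}.
\]
Fix $z\in P(F)$. The {\em residual function} $\bar F(S)=F(S)-z(S)$ is non-negative and submodular.
Hence the {\em tight} sets, those with $\bar F(S)=0$, are closed under union and intersection.
Call a node $i\in Q$ {\em free} if no tight set contains it. In that case $z+e_i\in P(F)$, by integrality.
Otherwise let $D(i)$ be the smallest tight set containing $i$.

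\begin{proposition}\label{prop:exchange}
Let $j\in D(i)$. If $z'\in P(F)$ agrees with $z$ on $D(i)$, then $z'+e_i-e_j\in P(F)$.
\end{proposition}
\begin{proof}
Otherwise some set $S$ with $i\in S$, $j\notin S$ is tight for $z'$. The set $D(i)$ is also tight for $z'$,
and hence so is $S\cap D(i)$. Then $S\cap D(i)$ is tight for $z$, contains $i$ and misses $j$,
contrary to the minimality of $D(i)$.
\end{proof}

\myparagraph{The dual problem}
Let $F(S)=\sum_Q F_Q(S\cap Q)$ be a sum of functions as above. A {\em flow} $\varphi$ consists of
one vector $\varphi_Q\in\mathbb Z^Q$ per term. Put $x_i=\sum_{Q\ni i}\varphi_{Qi}$ and $\val(\varphi)=x(V)$.
The flow is {\em feasible} for $F$ if
\[
\varphi_Q\in P(F_Q)\quad\forall Q\in\calQ,\qquad\qquad x_i\le 0\quad\forall i\in V .
\]
For a feasible flow and any $S\subseteq V$ we have
\begin{equation}
\val(\varphi)\;\le\;x(S)\;=\;\sum_Q\varphi_Q(S\cap Q)\;\le\;F(S).
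\label{eq:weak}
\end{equation}

Section~\ref{sec:search} gives a search that either increases the value by one or finds a set attaining
equality in~\eqref{eq:weak}. Section~\ref{sec:scaling} bounds the number of searches, and
section~\ref{sec:impl} the cost of each.

\section{Augmenting path algorithm}\label{sec:search}
The search is shown in Figure~\ref{fig:search}. A call $\Raise(i)$ tries to increase $x_i$ by one
while keeping the rest of $x$ fixed. The set $T_Q$ records the part of $Q$ that has been explored, and it only grows.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\underline{$\Search$}\\[3pt]
Unmark all nodes and set $T_Q:=\varnothing$ for all $Q$.
Call $\Raise(i)$ for each $i$ with $x_i<0$, and stop with {\em success} as soon as one of these calls returns $\true$.
If none does, stop with {\em failure} and output the set $R$ of marked nodes.

\medskip
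\underline{$\Raise(i)$}\\[3pt]
If $i$ is marked, return $\false$. Otherwise mark $i$ and go through the terms $Q\ni i$.
Skip $Q$ if $i\in T_Q$ when its turn comes, and otherwise do the following.
\begin{itemize}
\item[R1] If $i$ is free in $Q$, set $\varphi_Q:=\varphi_Q+e_i$ and return $\true$.
\item[R2] Set $N:=D_Q(i)-T_Q$, and then $T_Q:=T_Q\cup N$.
\item[R3] For each $j\in N$: if $\Raise(j)$ returns $\true$, set $\varphi_Q:=\varphi_Q+e_i-e_j$ and return $\true$.
\end{itemize}
When the terms are exhausted, return $\false$.
\end{minipage}}
\caption{\it One search. Free nodes and the sets $D_Q(i)$ are taken with respect to $F_Q$ and the vector $\varphi_Q$
at the start of the search. The variable $N$ is local to the call.}
\label{fig:search}
\end{figure}

\begin{proposition}\label{prop:search}
Let $\Search$ be applied to a feasible flow.
(a) If it succeeds, the flow stays feasible, its value increases by one, and each $\varphi_{Qi}$ changes by at most one.
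(b) If it fails, the flow is unchanged and $F(R)=\val(\varphi)$, so $R$ minimizes $F$.
\end{proposition}
\begin{proof}
(a) The flow does not change until step R1 finds a free node. From then on the active calls return $\true$
from the innermost outwards, each making one update. The first update keeps $\varphi_Q$ in $P(F_Q)$ because
its node is free.

Consider a later update, made by $\Raise(i)$ for a term $Q$ and a node $j$. The preceding updates were made by
calls that started during this step R3, when $T_Q$ already contained $D_Q(i)$. A call changes $\varphi_Q$ only at
nodes that were outside $T_Q$ when it started. So $\varphi_Q$ still has its original values on $D_Q(i)$, and
by Proposition~\ref{prop:exchange} the update keeps it in $P(F_Q)$. As $i,j\in D_Q(i)$, this also shows that
no component is changed twice.

The updates telescope: together they add $e_i$ to $x$, where $i$ is the node of the outermost call.
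This node had $x_i<0$, so $x\le 0$ is preserved.

(b) Every call returned $\false$, so no update was made. Each node put into $T_Q$ was passed to $\Raise$, and
is therefore marked. Each marked node $i\in Q$ was found in $T_Q$ or was put there in step R2.
Thus $R\cap Q=T_Q$, and this set is tight, being a union of sets $D_Q(i)$. Moreover $x_i=0$ for all $i\notin R$.
So both inequalities in~\eqref{eq:weak} are equalities for $S=R$.
\end{proof}

\section{Capacity scaling algorithm}\label{sec:scaling}
Let $\Delta_0=2^{\lceil\log_2U\rceil}$. There is one phase for each $\Delta=\Delta_0,\Delta_0/2,\ldots,1$.
In sections~\ref{sec:card} and~\ref{sec:general} we define integer-valued submodular functions $f_Q^\Delta$
with $f^\Delta_Q(\varnothing)=0$ and $f^1_Q=f_Q$ such that, for all $S\subseteq Q$,
\begin{gather}
0\;\le\; f_Q^\Delta(S)-2f_Q^{2\Delta}(S)\;\le\;3\alpha_Q\qquad(\Delta<\Delta_0),\label{eq:double}\\
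f_Q^{\Delta_0}(S)\;\ge\;-2\alpha_Q|S|/|Q|.\label{eq:start}
\end{gather}
The $\Delta$-phase repeats $\Search$ for the function $f^\Delta(S)=\sum_Qf_Q^\Delta(S\cap Q)$ until it fails.
The first phase starts from the integer flow $\varphi_{Qi}=-2\alpha_Q/|Q|$.
Every other phase starts from twice the final flow of the phase before it.

\begin{proposition}\label{prop:count}
Each phase starts from a feasible flow and makes at most $3\sum_Q\alpha_Q$ successful searches.
The last phase outputs a minimizer of $f$.
\end{proposition}
\begin{proof}
The initial flow is feasible by~\eqref{eq:start}. Its value is $-2\sum_Q\alpha_Q$, and no feasible flow has positive value.
This settles the first phase.

Suppose that the $2\Delta$-phase ends with a flow $\varphi$ and a set $R$.
By the left inequality in~\eqref{eq:double}, the flow $2\varphi$ is feasible for $f^\Delta$.
Its value is $2f^{2\Delta}(R)$ by Proposition~\ref{prop:search}(b).
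By~\eqref{eq:weak} and the right inequality in~\eqref{eq:double}, the value in the $\Delta$-phase never exceeds
$f^\Delta(R)\le 2f^{2\Delta}(R)+3\sum_Q\alpha_Q$. Finally, the last phase minimizes $f^1=f$.
\end{proof}

Both constructions of $f^\Delta_Q$ use the fact that $\lfloor 2t\rfloor-2\lfloor t\rfloor\in\{0,1\}$ for all real $t$.

\subsection{Cardinality-dependent terms}\label{sec:card}
A function $g(|S|)$ is submodular exactly when its slopes $d_k=g(k)-g(k-1)$ are non-increasing.
For a term of type (b) put
\[
f^\Delta_Q(S)=\sum_{k=1}^{|S|}\lfloor d_k/\Delta\rfloor .
\]
The rounded slopes are still non-increasing, so $f^\Delta_Q$ is submodular, and $f^1_Q=f_Q$.
Each slope contributes $0$ or $1$ to the difference in~\eqref{eq:double}, which therefore lies between $0$ and $|Q|=\alpha_Q$.
Inequality~\eqref{eq:start} holds because $d_k\ge-2U\ge-2\Delta_0$.

\subsection{General submodular terms}\label{sec:general}
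For a term of type (c) or (d) put $f^1_Q=f_Q$ and
\[
f^\Delta_Q(S)=\lfloor f_Q(S)/\Delta\rfloor-|S|^2\qquad(\Delta\ge2).
\]
A function $F$ is submodular if and only if
$F(S\cup\{i\})+F(S\cup\{j\})-F(S)-F(S\cup\{i,j\})\ge0$ for all $S$ and distinct $i,j\notin S$.
This holds for $f_Q/\Delta$. Rounding lowers the left side by less than $2$, and the summand $-|S|^2$ raises it by exactly $2$.
So $f^\Delta_Q$ is submodular.

The difference in~\eqref{eq:double} is $\epsilon+|S|^2$ for $\Delta\ge2$ and $\epsilon+2|S|^2$ for $\Delta=1$,
where $\epsilon\in\{0,1\}$. It thus lies between $0$ and $3|Q|^2=3\alpha_Q$.
For non-empty $S$ we have $f^{\Delta_0}_Q(S)\ge-1-|S|^2\ge-2|Q||S|$, which is~\eqref{eq:start}.

\section{Efficient implementation}\label{sec:impl}
In one search each node is marked at most once, and the sets $N$ formed for the same term are disjoint.
So the search takes $O(n+\sum_Q|Q|)$ time and memory, apart from testing freeness in step R1 and computing $N$ in step R2.
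All these {\em queries} are made before the flow changes. We show that those for a term $Q$ take
$O(\beta_Q)$ time in total. Write $F=f^\Delta_Q$, $z=\varphi_Q$ and $m=|Q|$.

\myparagraph{General terms}
Ask the oracle to minimize $\bar F$ over the sets containing $i$. If the minimum is positive then $i$ is free, and otherwise
the smallest minimizer is $D(i)$. There are at most $m$ queries, each costing $O(m+h_Q)$.

This is the oracle for the scaled term of~\cite{K}. Indeed, for $\Delta\ge2$ that term is
\[
\Delta\lfloor f_Q(S)/\Delta\rfloor+\Delta|S|\,|Q-S|\;=\;\Delta\,(F(S)+m|S|),
\]
and its residual function at the vector with components $\Delta(z_i+m)$ is $\Delta\bar F$.
In the last phase both algorithms use $f_Q$ itself. Appendix A shows that the time bound is the same if the oracle
accepts only vectors with $z(Q)=F(Q)$.

\myparagraph{Cardinality-dependent terms}
We treat types (b) and (c) together, taking $Q'=Q$ and $Q''=\varnothing$ for type (b).
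The value $F(S)$ depends only on the {\em shape} $(|S\cap Q'|,|S\cap Q''|)$ of $S$, and can be computed from it in
constant time. (For type (b), tabulate the $m+1$ values once per phase.)

Keep $Q'$ and $Q''$ as lists sorted by non-increasing $z_i$. Initially $z$ is constant, and doubling preserves the order.
After a successful search, split each list into the nodes whose value changed by $-1$, $0$ and $+1$,
and merge these three sorted lists in $O(m)$ time.

Let $A_a$ consist of the first $a$ nodes of $Q'$ and $B_b$ of the first $b$ nodes of $Q''$. Define
\[
M(a,b)=\bar F(A_a\cup B_b)\ge0,\qquad 0\le a\le|Q'|,\quad 0\le b\le|Q''| .
\]
This is the minimum of $\bar F$ over the sets of shape $(a,b)$. We describe queries for $i\in Q'$;
for $i\in Q''$ interchange the two lists.

\begin{proposition}\label{prop:prefix}
Let $r$ be the first position in the list $Q'$ that holds the value $z_i$.
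If $M$ has no zero $(a,b)$ with $a\ge r$, then $i$ is free. Otherwise, for the lexicographically first such zero,
\begin{equation}
D(i)=\begin{cases}A_a\cup B_b&\mbox{if } i\in A_a,\\ A_{a-1}\cup\{i\}\cup B_b&\mbox{if } i\notin A_a.\end{cases}
\label{eq:D}
\end{equation}
\end{proposition}
\begin{proof}
A tight set $S\ni i$ maximizes $z(S)$ among the sets of its shape. It therefore contains, besides $i$, the $r-1$ nodes
of $Q'$ with larger value. So its shape is a zero of $M$ with first coordinate at least $r$. This proves the first claim.

Let $X$ be the right side of~\eqref{eq:D}. If $i\notin A_a$, then position $a$ lies between position $r$ and that of $i$,
so it holds the value $z_i$. In both cases, then, $\bar F(X)=M(a,b)=0$, and hence $D(i)\subseteq X$.
The shape of $D(i)$ is a zero with first coordinate at least $r$, and it is componentwise at most $(a,b)$.
By the choice of $(a,b)$ it equals $(a,b)$, so $D(i)=X$.
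\end{proof}

After prefix sums of $z$ have been computed, any entry of $M$ is available in constant time.
Submodularity of $\bar F$, applied to $A_a\cup B_{b'}$ and $A_{a'}\cup B_b$, gives the Monge inequality
\[
M(a,b)+M(a',b')\le M(a,b')+M(a',b)\qquad(a<a',\ b<b').
\]
For a $p\times q$ matrix that satisfies this inequality and has constant-time access to entries, the algorithm
of~\cite{SMAWK} finds the leftmost minimum of every row in $O(p+q)$ time. (For type (b) there is only one column.)
We run it at the start of the search. As $M\ge0$, one pass over the rows from last to first then gives the zero $(a,b)$
of Proposition~\ref{prop:prefix} for every $r$. One pass over the list gives $r$ for every $i$. All this takes $O(m)$ time.

Freeness is now tested in constant time. By~\eqref{eq:D}, step R2 adds to $T_Q$ the node $i$ and a prefix of each list.
Keep in each list a pointer to the end of the longest prefix added so far. To compute $N$, advance the pointers
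as far as needed, and collect $i$ together with the nodes passed that are not yet in $T_Q$.
The pointers never move back, so all queries together take $O(m)$ time.

\begin{proof}[Proof of Theorem~\ref{th:main}]
There are $O(\log U)$ phases. By Proposition~\ref{prop:count}, each makes at most $1+3\sum_Q\alpha_Q$ searches, and
the last one outputs a minimizer of $f$. Each search takes $O(n+\sum_Q\beta_Q)$ time.
\end{proof}

\section{Conclusions and future work}
In this proof the two parameters of a term have separate meanings: $\alpha_Q$ is the error made in rounding it to an integer
submodular function, and $\beta_Q$ is the cost of growing a tight set. The correctness of the search does not depend on the
type of the term. To add a new type, it is enough to supply a rounding and a way to answer the queries.
We do not know whether terms of type (c) admit a rounding with error $O(|Q|)$.

\section*{Appendix A: Oracles that accept only bases}
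This appendix is needed only if the oracle for a term of type (d) is restricted to {\em bases}, i.e.\ vectors
$y\in P(F)$ with $y(Q)=F(Q)$. We use the notation of section~\ref{sec:impl}. For a base $y$ the oracle gives
the smallest $y$-tight set $D^y(i)$ containing $i$, or the exchange capacity
$\bar c_{ij}=\min\{F(S)-y(S)\mid i\in S\subseteq Q-\{j\}\}$.

We maintain a base $y\ge z$. A set is tight for $z$ exactly when it is tight for $y$ and $y=z$ on it.
Hence $D(i)=D^y(i)$ if $y=z$ on $D^y(i)$, and otherwise $i$ is free.

To restore $y\ge z$, take the nodes $i$ in turn and repeat the following step while $y_i<z_i$.
The set $D=D^y(i)$ satisfies $z(D)\le F(D)=y(D)$, so it contains a node $j$ with $y_j>z_j$. Add
$\delta(e_i-e_j)$ to $y$, where $\delta=\min\{\bar c_{ij},\,z_i-y_i,\,y_j-z_j\}\ge1$. Then $y$ is still a base, and $y_j\ge z_j$.
The set $D$ stays tight, so $D^y(i)$ can only shrink. If $y_i<z_i$ still holds, then $j$ has left $D^y(i)$ or has $y_j=z_j$,
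and it is not chosen again for this $i$. So each node needs at most $m$ steps, each of cost $O(m+h_Q)$.

After a successful search we have $z_i-y_i\le1$, so one step per node suffices and the cost is $O(\beta_Q)$.
At the start of a phase we begin from any base, and the cost is $O(m\beta_Q)\le O(\alpha_Q\beta_Q)$.
Both costs fit within Theorem~\ref{th:main}. A starting base is given by the greedy algorithm~\cite{Edmonds70}.
For terms normalized as in~\cite{K}, with $f_Q\ge0$ and $f_Q(Q)=0$, one can simply take all components equal to $-m$
when $\Delta\ge2$, and to $0$ when $\Delta=1$.

\end{document}
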